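# Patient Players on Graphs: a Folk Theorem for Pure ε-Subgame-perfect Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what patient players can obtain in the pure approximate subgame-perfect equilibria (ε-SPEs) of a deterministic game on a finite graph. The players share a discount factor $\delta$, observe all past actions, and move in turn or simultaneously. Nothing is assumed about the connectivity of the graph or the dimension of the payoffs. We introduce fluid plays, and a negotiation function that does not depend on $\delta$. For all but countably many $\varepsilon>0$, the set of ε-SPE payoff vectors converges as $\delta\to1$. Its limit is the closure of the payoff vectors of the fluid plays consistent with the least ε-fixed point of that function. We then let $\varepsilon$ tend to $0$ and identify the resulting sets: a compact set containing the origin is a projection of one of them, for a game with rational weights, if and only if it is effectively closed. Consequently the constrained existence problem, which is decidable for mean-payoff players, is co-RE-complete in this limit.

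## 1 Introduction

A long interaction can be evaluated in two classical ways: by the mean-payoff, or by a discounted sum whose discount factor $\delta$ is close to $1$. In zero-sum games on graphs the choice is harmless, because the discounted value converges to the mean-payoff value [24]. In repeated games it is essentially harmless for *subgame-perfect equilibria* (SPEs) too, by the folk theorems of Aumann and Shapley [3] and of Fudenberg and Maskin [13].

On a general graph, some moves cannot be undone, and what a player can be threatened with depends on the current vertex. For the mean-payoff, Brice, Raskin and van den Bogaard [6] overcame this difficulty: in turn-based games, the SPE plays are described by the least fixed point of a *negotiation function*. Their theorem does not, however, describe patient players. A turn-based game may have no mean-payoff SPE, although it has an SPE for every $\delta<1$. Patient players can also sustain payoff vectors that are not the mean-payoff of any play.

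In this paper, we prove the corresponding theorem for patient players. We consider deterministic games on finite graphs, with pure strategies and a common discount factor. The sets of exact SPE payoffs can diverge as $\delta\to1$, even in deterministic games [19]. We therefore study ε-SPEs, in which no player can gain more than $\varepsilon$ in any subgame. A payoff vector is *patient* if it is a limit of ε-SPE payoff vectors as $\delta\to1$ and $\varepsilon\to0$.

**Contributions.** First, we introduce *fluid plays*. In a fluid play, crossing an edge takes no time, and time passes only while the players turn around a cycle. We define a negotiation function on those plays, in which both evaluations appear. Deviations that take time are discounted. Infinitely many deviations in zero time are evaluated by their mean-payoff.

Second, we prove that the least ε-fixed point of that function describes the ε-SPE payoffs (Theorem 1). For weights in $[0,1]$, the error is at most $\eta$, both on the payoffs and on $\varepsilon$, as soon as $1/(1-\delta)$ exceeds a fixed polynomial in $1/\eta$ and in the number of edges. This yields a folk theorem with no hypothesis on the graph (Theorem 2). The sets of ε-SPE payoffs converge for all but countably many $\varepsilon$, and a single requirement $\lambda^*$ characterizes the patient payoff vectors.

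The main difficulty is that a punished player can deviate again and again before any significant discounting occurs. An error that is harmless in one punishment is then multiplied by a factor of order $1/(1-\delta)$. Approximating the plays is thus not enough: the beginning of each punishment has to be rebuilt (Lemma 4).

Third, we determine how complicated the limit can be. Among the compact sets containing the origin, the projections of the sets of patient payoff vectors of games with rational weights are exactly the effectively closed ones (Theorem 3). Deciding whether some patient payoff vector lies between two thresholds is co-RE-complete, already for turn-based games with a fixed number of players (Theorem 4). Hence no finite polyhedral or algebraic formula can replace the characterization of Theorem 2.

**Related works.** Requirements, negotiation and least ε-fixed points come from [6], which builds on a zero-sum game of Flesch and Predtetchinski [11]. In [7], Brice et al. prove that the mean-payoff constrained existence problem is NP-complete. Their reduced negotiation game, where a punishing cycle precedes the proposed play, is the closest ancestor of our punishments. In [8], they study discounted games with a fixed discount factor.

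In [10], Dutta proves a folk theorem for discounted stochastic games whose long-run feasible set and minmax values do not depend on the initial state. Fudenberg and Yamamoto [14], and Hörner et al. [15], treat imperfect monitoring under irreducibility or state-independence hypotheses. Pęski and Wiseman [18] assume instead that state changes become rare as the players become patient. Those theorems concern exact equilibria and allow randomness, which ours do not. On the other hand, they do not cover general graphs, where irreversible moves can be made at any time.

In [19], Renault and Ziliotto prove that stationary equilibrium payoffs converge, and that the whole set of equilibrium payoffs may not. Sorin [22] had shown that limits of discounted equilibria can differ from undiscounted ones. To our knowledge, no characterization of the subgame-perfect limit was known for arbitrary graphs.

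We also borrow several tools. Abreu [1] introduced the use of one punishing play per player. Successive moves at a single date appear in the continuous-time games of Simon and Stinchcombe [20]; see also [4]. Compressing a path into a short skeleton and a few cycles is standard for vector addition systems [5]. Our lower bound combines the simulation of machines by piecewise-constant flows [2, 9] with players of opposite interests who enforce equalities, as in [23].

**Structure of the paper.** Sect. 2 gives the background. Sect. 3 defines fluid plays and the negotiation function. Sect. 4 states the folk theorem, and Sect. 5 presents the lemmas on which it rests. Sect. 6 identifies the possible limit sets, and Sect. 7 draws the algorithmic consequences. The proofs are in the appendices.

## 2 Background

**Definition 1 (Game).** A *game* consists of a finite set $\Pi$ of players, a finite set $V$ of vertices, and a finite nonempty set of actions for each player at each vertex. An *edge* is a pair $e=(v,\bar a)$, where $\bar a$ is an action profile at $v$. It has a target $\mathrm{tgt}(e)\in V$ and a weight $\pi(e)\in\mathbb R^\Pi$.

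An *$i$-deviation* from $(v,\bar a)$ is an edge $(v,\bar a')$ such that $\bar a'$ differs from $\bar a$ exactly in the action of player $i$. The game is *turn-based* if at each vertex, at most one player has several actions.

We write $m$ for the number of edges, so that $m\ge|V|$. Until the end of Sect. 5, and except in the examples, we rescale the weights so that they lie in $[0,1]$. Distances are taken in the supremum norm, and adding a number to a vector means adding it to each coordinate.

**Definition 2 (Play, payoff).** A *history* is a finite path, possibly reduced to a vertex. A *play* is an infinite path $\rho=e_0e_1\dots$, and $\rho_{\ge k}$ is its suffix $e_ke_{k+1}\dots$. For $\delta\in(0,1)$, its *payoff vector* is
$$\mu(\rho)=(1-\delta)\sum_{k\ge0}\delta^k\pi(e_k).$$

We write $\gamma=1-\delta$ and $\delta=\mathrm e^{-\Delta}$, and we think of $\Delta$ as the duration of one step. We have $\gamma\le\Delta$, and $\gamma\ge\Delta/2$ when $\Delta\le1$.

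A *cycle* $c$ is a nonempty closed path, and $\mathrm{MP}(c)$ is the average of its weights. In the convex combination $\mu(c^\omega)$, each edge of $c$ has a coefficient at least $\delta^{|c|}/|c|$. Hence
$$\|\mu(c^\omega)-\mathrm{MP}(c)\|\le|c|\Delta.\tag{1}$$

**Definition 3 (ε-SPE).** A *strategy* maps each history, from any vertex, to an action available at its last vertex. A strategy profile is an *ε-SPE* if after every history, no player can increase by more than $\varepsilon$ the payoff of the remaining play by changing their strategy. An *SPE* is a $0$-SPE. We write $S^\varepsilon_\delta(v)$ for the set of payoff vectors of the plays generated from $v$ by ε-SPEs.

Gains are thus measured from the beginning of the subgame, as in [6, 16].

*Remark.* A profile is an ε-SPE if and only if a referee can turn it into an exact SPE by paying history-dependent bonuses, in $[0,\varepsilon]$ for each player and step. One implication is clear. For the other, the referee maintains for each player a promise $g\le\varepsilon$ that is at least what this player could gain by deviating. If nobody deviates, the next promise is $g'=\min(\varepsilon,g/\delta)$ and the bonus is $(g-\delta g')/\gamma$. Otherwise nothing is paid, and each promise is reset to its least allowed value. No one-step deviation is then profitable. We will not use this remark.

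**Definition 4 (Patient payoff vector).** The set $P(v)$ of *patient payoff vectors* from $v$ consists of the limits of sequences $x_n\in S^{\varepsilon_n}_{\delta_n}(v)$ with $\delta_n\to1$ and $\varepsilon_n\to0$.

**Proposition 1 ([12]).** *Every turn-based game has an SPE for every $\delta\in(0,1)$.*

**Example 1.** The following game is the running example of [6]; see also [21]. Player $\circ$ controls the vertex $a$, and moves to $b$ or to a sink $c$. Player $\Box$ controls $b$, and moves to $a$ or to a sink $d$. The edges $ab$ and $ba$ have weight $(0,3)$, the loop on $c$ has weight $(1,1)$, and the loop on $d$ has weight $(2,2)$. The other weights are irrelevant. The only mean-payoff vectors of plays are those three points, and there is no mean-payoff SPE. Yet $P(a)\ne\emptyset$ by Proposition 1.

## 3 Fluid plays and negotiation

### 3.1 Fluid plays

**Definition 5 (Fluid play).** A *fluid play* from $v$ is a sequence
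$$\rho=h_0\,(c_0,d_0)\,h_1\,(c_1,d_1)\dots$$
where each $h_k$ is a possibly empty path, each $c_k$ is a cycle, each $d_k$ is a positive real number, and $h_0c_0h_1c_1\dots$ is a play from $v$. The pair $(c_k,d_k)$ is a *wait* of duration $d_k$.

We require that for some $N\ge1$, we have $|h_k|\le N$, $|c_k|\le N$ and $d_k\ge1/N$ for every $k$. We then say that $\rho$ has *size* at most $N$.

In order to compare plays and fluid plays, we give both a *flow* $f^\rho:[0,\infty)\to[0,1]^\Pi$ and a set of *positions* $(t,e)$, meaning that the edge $e$ is played at the date $t$.

- For a play $e_0e_1\dots$, the flow is $\pi(e_k)$ on $[k\Delta,(k+1)\Delta)$, and the positions are the pairs $(k\Delta,e_k)$.
- For a fluid play, let $T_k=d_0+\dots+d_{k-1}$. The flow is $\mathrm{MP}(c_k)$ on $[T_k,T_{k+1})$. The positions are the pairs $(T_k,e)$ with $e$ in $h_k$, and the pairs $(t,e)$ with $e$ in $c_k$ and $t\in[T_k,T_{k+1}]$.

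In both cases, the *continuation* at the date $t$ is
$$X^\rho(t)=\int_0^\infty \mathrm e^{-s}f^\rho(t+s)\,\mathrm ds.$$
It is a $1$-Lipschitz function of $t$. For a play, $X^\rho(k\Delta)=\mu(\rho_{\ge k})$. For a fluid play, we define $\mu(\rho)=X^\rho(0)$, which does not depend on $\delta$.

### 3.2 Requirement

**Definition 6 (Requirement, consistency).** A *requirement* is a function $\lambda:V\to\mathbb R^\Pi$. A play or fluid play $\rho$ is *$\lambda$-consistent* if
$$X_i^\rho(t)\ge\lambda_i(\mathrm{tgt}(e'))$$
for every position $(t,e)$, every player $i$, and every $i$-deviation $e'$ from $e$.

Thus $\lambda_i(w)$ is what player $i$ demands in exchange for not deviating to $w$. We attach it to the target of the deviation, rather than to its source as in [6], because moves may be simultaneous.

### 3.3 Negotiation

Suppose that after deviating to a vertex $w$, player $i$ can be held to $y(w)$. The best that player $i$ can get when $\rho$ is proposed is then $\mathrm{Val}_i(\rho,y)$, defined as the supremum of $\mu_i(\rho)$ and of all the numbers
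$$\int_0^t\mathrm e^{-s}f_i^\rho(s)\,\mathrm ds+\mathrm e^{-t}\,y(\mathrm{tgt}(e')),\tag{2}$$
where $(t,e)$ is a position of $\rho$ and $e'$ is an $i$-deviation from $e$.

In a fluid play, a player can also deviate before any time has passed. An *instantaneous $i$-deviation* from $\rho=h_0(c_0,d_0)\dots$ is a path $ge'$, where $ge$ is a prefix of $h_0c_0$ and $e'$ is an $i$-deviation from $e$.

**Definition 7 (Punishment).** A *punishment* of player $i$ consists of a fluid play $\rho^v$ from each vertex $v$, and of a *bound* $y:V\to[0,1]$, such that:

- **(P1)** $\mathrm{Val}_i(\rho^v,y)\le y(v)$ for every $v$;
- **(P2)** $\mathrm{MP}_i(g_1\cdots g_p)\le y(v_1)$ for every *closed chain*, that is, every cycle $g_1\cdots g_p$ in which each $g_j$ is an instantaneous $i$-deviation from some $\rho^{v_j}$.

The punishment is $\lambda$-consistent, or has size at most $N$, if that is true of all its fluid plays.

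By (P1) at the date $0$, the bound does not increase along an instantaneous deviation. It is therefore constant on the vertices $v_j$ of a closed chain, and it suffices to check (P2) when those vertices are distinct.

**Example 2.** A single player may take a loop of weight $1$, or move to a sink of weight $0$. Proposing to move at once satisfies (P1) with $y=0$, since any finite number of refusals takes no time. Condition (P2) forces the correct bound $1$.

**Definition 8 (Negotiation function).** For a requirement $\lambda$, we define
$$\mathrm{nego}(\lambda)_i(v)=\inf\{y(v)\mid y\text{ is the bound of a }\lambda\text{-consistent punishment of }i\},$$
with $\inf\emptyset=+\infty$. We call $\lambda$ an *ε-fixed point* if $\mathrm{nego}(\lambda)\le\lambda+\varepsilon$.

**Lemma 1 (App. A).** *Let $\varepsilon\ge0$.*

1. *If $\lambda$ is an ε-fixed point and $\eta>0$, then each player $i$ has a $\lambda$-consistent punishment with bound at most $\lambda_i+\varepsilon+\eta$.*
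2. *If there is an ε-fixed point, then there is a least one, written $\lambda^\varepsilon$. It satisfies $\lambda^\varepsilon\le1$, and $\lambda^{\varepsilon+\eta}\le\lambda^\varepsilon-\eta$ for every $\eta\ge0$.*

When $\lambda^\varepsilon$ exists for every $\varepsilon>0$, we define $\lambda^*=\lim_{\varepsilon\to0^+}\lambda^\varepsilon$.

## 4 Link between negotiation and SPEs

Let $F^\varepsilon(v)$ be the set of payoff vectors of the $\lambda^\varepsilon$-consistent fluid plays from $v$, or the empty set if $\lambda^\varepsilon$ does not exist. Write $A\subseteq_\eta B$ when each point of $A$ is within distance $\eta$ of a point of $B$.

**Theorem 1 (App. F).** *There is an absolute constant $\alpha>0$ with the following property. Consider a game with $m$ edges and weights in $[0,1]$. Let $\eta\in(0,1]$, and assume $1-\delta\le\alpha\,\eta^{16}/m^9$. Then for every $\varepsilon\ge0$ and every vertex $v$,*
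$$S^\varepsilon_\delta(v)\subseteq_\eta F^{\varepsilon+\eta}(v)\qquad\text{and}\qquad F^\varepsilon(v)\subseteq_\eta S^{\varepsilon+\eta}_\delta(v).$$

**Theorem 2 (Folk theorem, App. G).** *Let $v$ be a vertex of a game.*

1. *For all but countably many $\varepsilon>0$, the set $S^\varepsilon_\delta(v)$ converges in Hausdorff distance to the closure of $F^\varepsilon(v)$ as $\delta\to1$. When $F^\varepsilon(v)$ is empty, this means that $S^\varepsilon_\delta(v)$ is eventually empty.*
2. *For $x\in\mathbb R^\Pi$, the following are equivalent:*
   - *(a) $x\in P(v)$;*
   - *(b) for every $\varepsilon>0$ and every $\delta$ close enough to $1$, some point of $S^\varepsilon_\delta(v)$ is within $\varepsilon$ of $x$;*
   - *(c) $\lambda^*$ exists, and for every $\eta>0$, some $(\lambda^*-\eta)$-consistent fluid play from $v$ has a payoff vector within $\eta$ of $x$.*
3. *If the game is turn-based, then $\lambda^*$ exists and $P(v)$ is nonempty.*

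**Example 3.** Let us compute $P(a)$ in Example 1. Every ε-fixed point satisfies $\lambda_\circ(c)\ge1-\varepsilon$ and $\lambda_\Box(d)\ge2-\varepsilon$. For small $\varepsilon$, a consistent fluid play can therefore neither stay in the cycle forever, nor reach $c$ after visiting $b$. Either it goes directly to $c$, or it reaches $d$ at some date $t$. In the second case its payoff vector is $(2\mathrm e^{-t},3-\mathrm e^{-t})$, with $2\mathrm e^{-t}\ge1-\varepsilon$.

Conversely, take $\lambda_\circ=(1,1,1,2)$ and $\lambda_\Box=(1,2,1,2)$ on $(a,b,c,d)$. From $a$, both punishments go to $c$. From $b$, the punishment of $\Box$ goes to $d$ at once, while the punishment of $\circ$ first waits on the cycle for the duration $\ln2$. There is no closed chain, and these are $\lambda$-consistent punishments with bounds $\lambda_\Box$ and $\lambda_\circ$. Thus $\lambda$ is a $0$-fixed point, and
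$$P(a)=\{(1,1)\}\ \cup\ \big[(2,2),(1,\tfrac52)\big].$$
Equilibria are restored by a threat that the mean-payoff cannot express: a delay that is costly, but finite.

## 5 From plays to fluid plays, and back

### 5.1 Punishments with a fixed discount factor

For a play $\rho=e_0e_1\dots$, let $\mathrm{Val}_i^\delta(\rho,y)$ be the supremum of $\mu_i(\rho)$ and of all the numbers
$$\gamma\sum_{l<k}\delta^l\pi_i(e_l)+\delta^k\big(\gamma\pi_i(e')+\delta\,y(\mathrm{tgt}(e'))\big),$$
where $e'$ is an $i$-deviation from $e_k$. It differs from $\mathrm{Val}_i$ only by counting the deviating step. For $y:V\to[0,1]$, we therefore have
$$|\mathrm{Val}_i^\delta(\rho,y)-\mathrm{Val}_i(\rho,y)|\le\Delta.\tag{3}$$

A *$\delta$-punishment* of player $i$ consists of a play $\rho^v$ from each vertex $v$, and of a bound $y:V\to[0,1]$, such that $\mathrm{Val}_i^\delta(\rho^v,y)\le y(v)$ for every $v$. The next lemma adapts [1] and [6, Theorem 2].

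**Lemma 2 (App. B).**

1. *For every ε-SPE, there is a requirement $y$ such that the plays it generates are $(y-\varepsilon-\Delta)$-consistent, and such that each player $i$ has a $(y-\varepsilon-\Delta)$-consistent $\delta$-punishment with bound $y_i$.*
2. *If each player $i$ has a $(y-\varepsilon)$-consistent $\delta$-punishment with bound $y_i$, where $\varepsilon\ge0$, then every $(y-\varepsilon)$-consistent play is generated by an $(\varepsilon+\Delta)$-SPE.*

### 5.2 Approximating one play

**Definition 9 (Shadow).** Let $\rho$ and $\rho'$ be plays or fluid plays from the same vertex. Then $\rho'$ is a *$\kappa$-shadow* of $\rho$ if $\|X^{\rho'}(t)-X^\rho(t)\|\le\kappa$ for every $t$, and if for each position $(t',e)$ of $\rho'$ there is a position $(t,e)$ of $\rho$ with $|t-t'|\le\kappa$.

The *discretization* of a fluid play is the play $h_0c_0^{n_0}h_1c_1^{n_1}\dots$, where each $n_k$ is the largest integer such that $c_k^{n_k}$ ends no later than the date $T_{k+1}$.

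**Lemma 3 (App. C).**

1. *Let $\rho'$ be a $\kappa$-shadow of $\rho$. If $\rho$ is $\lambda$-consistent, then $\rho'$ is $(\lambda-2\kappa)$-consistent. For every $y:V\to[0,1]$, we have $\mathrm{Val}_i(\rho',y)\le\mathrm{Val}_i(\rho,y)+4\kappa$.*
2. *Let $\kappa\in(0,1]$, $N=4m^2/\kappa^2$ and $\Delta\le1/N$. Every play has a fluid $5\kappa$-shadow of size at most $N$, with $|h_0|\le m^2$.*
3. *If $N^2\Delta\le1$, then the discretization of a fluid play of size at most $N$ is well defined, and is a $9N^2\Delta$-shadow of it.*

### 5.3 Approximating a punishment

Replacing each play of a punishment by a shadow does not give a punishment, because the player collects the error again at each deviation. The next two lemmas deal with this.

**Lemma 4 (App. D).** *Let $\theta\in(0,\frac12]$, $\kappa=\theta^2/200$, $N=4m^2/\kappa^2$ and $\Delta\le1/N$. If player $i$ has a $\lambda$-consistent $\delta$-punishment with bound $y$, then player $i$ has a $(\lambda-4\theta)$-consistent punishment of size at most $N$, with bound at most $y+4\theta$.*

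The proof examines the first $\theta$ units of time of each punishing play, and extracts a memoryless path from them. That path leads either to a cycle that gives little to player $i$, or to a suffix in which player $i$ can obtain significantly less. In both cases we gain a margin of order $\theta^2$, which pays for replacing the rest of the play by a shadow.

**Lemma 5 (App. E).** *Consider a punishment of size at most $N$ with bound $y$, and let $\Delta\le1/(400mN^4)$. The discretizations of its fluid plays form a $\delta$-punishment with a bound at most $y+1/N$.*

## 6 Analysis of the limit sets

It follows from [6, 7] that mean-payoff SPE payoffs form a finite union of rational polytopes. Patient payoff vectors are very different. From now on, the weights are arbitrary rational numbers.

**Definition 10 (Effectively closed set).** A set $C\subseteq\mathbb R^d$ is *effectively closed* if its complement is the union of a recursively enumerable family of open rational boxes.

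The explicit rate in Theorem 1 gives a restriction on the sets $P(v)$.

**Lemma 6 (App. H).** *Given a game with rational weights, a vertex $v$ and a closed rational box $B$, it is semi-decidable whether $B\cap P(v)=\emptyset$.*

Up to projection, and for sets containing the origin, there is no other restriction.

**Theorem 3 (App. I).** *Let $C\subseteq\mathbb R^d$ be a compact set containing $0$. Then $C$ is the projection on $d$ players of a set $P(v)$, in some game with rational weights, if and only if $C$ is effectively closed.*

*In that case the game can be chosen turn-based, with a number of players that depends only on $d$. It can be computed from a bound on $C$ and an enumeration of its complement.*

For instance, the unit disc and the middle-thirds Cantor set are obtained in this way.

## 7 Conclusion: algorithm and complexity

The *patient constrained existence problem* asks, given a game with rational weights, a vertex $v$ and two rational threshold vectors, whether some point of $P(v)$ lies between the thresholds.

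**Theorem 4 (App. J).** *The patient constrained existence problem is co-RE-complete. It remains hard for turn-based games with a fixed number of players, even under the promise that the best patient payoff of a designated player is $0$ or $1$.*

The limit for patient players thus exists and is described by a negotiation function, as for the mean-payoff. Unlike the mean-payoff set, it cannot be computed, even approximately. We have not treated random transitions or randomized strategies, and we do not know whether the problem is decidable for two players.

## A Proof of Lemma 1

**1.** Since $V$ is finite, it suffices to show that the minimum of two bounds is a bound. Let $((\rho^v)_v,y)$ and $((\rho'^v)_v,y')$ be $\lambda$-consistent punishments of $i$, and let $y''=\min(y,y')$. From $v$, use $\rho^v$ if $y(v)\le y'(v)$, and $\rho'^v$ otherwise.

Condition (P1) holds because $\mathrm{Val}_i$ is monotone in its second argument. Hence $y''$ is constant on any closed chain. If a vertex $v_j$ of that chain uses the first punishment, then
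$$y(v_{j+1})\le y(v_j)=y''(v_{j+1})\le y'(v_{j+1}),$$
so the next vertex uses it too. The chain thus belongs entirely to one of the two punishments, and (P2) follows.

**2.** We follow [6, Lemma 1]. The function $\mathrm{nego}$ is monotone and nonnegative, so the ε-fixed points have a finite pointwise infimum $\lambda^\varepsilon$. For each ε-fixed point $\lambda$, we have $\mathrm{nego}(\lambda^\varepsilon)\le\mathrm{nego}(\lambda)\le\lambda+\varepsilon$. Taking the infimum shows that $\lambda^\varepsilon$ is an ε-fixed point.

The finite values of $\mathrm{nego}$ are at most $1$. By monotonicity, $\min(\lambda^\varepsilon,1)$ is therefore an ε-fixed point, and $\lambda^\varepsilon-\eta$ is an $(\varepsilon+\eta)$-fixed point. This gives the two inequalities. ∎

## B Proof of Lemma 2

**1.** Let $B_i(h)$ be the best continuation payoff that player $i$ can obtain against the profile after the history $h$. Let $y_i(v)$ be the infimum of $B_i(h)$ over the histories ending in $v$, and let $\rho_h$ be the play generated after $h$. After a deviation to $w$, player $i$ can obtain at least $y_i(w)$. Hence
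$$\mathrm{Val}^\delta_i(\rho_h,y_i)\le B_i(h)\le\mu_i(\rho_h)+\varepsilon.$$
In particular, if player $i$ can deviate to $w$ from the first edge of $\rho_h$, then
$$\mu_i(\rho_h)\ge\delta y_i(w)-\varepsilon\ge y_i(w)-\Delta-\varepsilon.$$
Each suffix of $\rho_h$ is again of the form $\rho_{h'}$, so $\rho_h$ is $(y-\varepsilon-\Delta)$-consistent.

Fix $i$ and $v$. Choose histories $h_n$ ending in $v$ such that $B_i(h_n)\to y_i(v)$ and, by compactness, such that $\rho_{h_n}$ converges to a play $\rho^v$ in the product topology. Since $\mu$ is continuous, each of the inequalities involved passes to the limit. Thus $\rho^v$ is $(y-\varepsilon-\Delta)$-consistent, and $\mathrm{Val}_i^\delta(\rho^v,y_i)\le y_i(v)$.

**2.** Let $\rho^{i,w}$ be the play from $w$ in the $\delta$-punishment of $i$. The players start with the given play, or with any punishing play if the game starts at another vertex. Whenever the current play is left through an edge leading to $w$, they switch to $\rho^{i,w}$, where $i$ is the first deviating player in a fixed order.

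Let $B(w)$ be the best payoff of player $i$ when $\rho^{i,w}$ starts. Then $B$ is the fixed point of the monotone $\delta$-contraction
$$z\mapsto\big(\mathrm{Val}_i^\delta(\rho^{i,w},z)\big)_w.$$
That contraction maps $y_i$ below $y_i$, so $B\le y_i$.

After any history, the prescribed play $\rho$ is $(y-\varepsilon)$-consistent, which gives $\mathrm{Val}_i(\rho,y_i)\le\mu_i(\rho)+\varepsilon$. By (3), player $i$ can obtain at most $\mathrm{Val}^\delta_i(\rho,B)\le\mu_i(\rho)+\varepsilon+\Delta$. ∎

## C Proof of Lemma 3

**1.** Continuations are $1$-Lipschitz, so at corresponding positions we have $\|X^{\rho'}(t')-X^\rho(t)\|\le2\kappa$. This proves the first claim. The number (2) equals
$$X_i^\rho(0)+\mathrm e^{-t}\big(y(\mathrm{tgt}(e'))-X_i^\rho(t)\big).$$
Between corresponding positions, it changes by at most $\kappa+\kappa+2\kappa$. This proves the second claim.

For the other two items, we use the following identity, obtained by integrating by parts:
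$$X^{\rho'}(t)-X^\rho(t)=\int_0^\infty\mathrm e^{-s}\left(\int_t^{t+s}\big(f^{\rho'}-f^\rho\big)\right)\mathrm ds.\tag{4}$$

**2.** Cut the play into blocks of $\lceil\kappa/\Delta\rceil$ edges. Each block lasts between $\kappa$ and $2\kappa$.

Cut a block at the first visit to each vertex, and erase the loops in each piece. This leaves a *skeleton*: a path of at most $m^2$ edges, with the same endpoints, that visits all the vertices of the block. The erased edges form a circulation. That circulation is a sum of at most $m$ simple cycles with multiplicities, since each cycle can be subtracted until one of its edges disappears.

To a cycle $c$ of multiplicity $n$, associate the wait $(c,n|c|\Delta)$. Discard the waits shorter than $1/N$. The discarded waits and the skeleton account for a duration at most
$$m/N+m^2\Delta\le\kappa^2/2<\kappa.$$
Hence some wait remains, and we add the missing duration to it. Insert each remaining wait in the skeleton at a vertex of its cycle.

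Concatenating the new blocks gives a fluid play, with $|h_0|\le m^2$ and at most $2m^2$ edges between two waits. Its size is at most $N$. Each new block covers the same time interval as the old one and uses only its edges, so dates move by at most $2\kappa$.

The integral of the flow over a block changes by at most $\kappa^2/2$. An interval of length $s$ contains at most $s/\kappa$ whole blocks and meets at most two others. The inner integral in (4) is thus at most $s\kappa/2+4\kappa$ in norm, and the continuations differ by at most $5\kappa$.

**3.** Let $\tau_k$ be the date at which $h_k$ starts in the discretization. Since $N\Delta\le1/N\le d_k$, an induction shows that $n_k\ge0$ is well defined and that
$$T_k-N\Delta<\tau_k\le T_k.\tag{5}$$
Hence dates move by at most $N\Delta$.

On $[T_k,T_{k+1}]$, the discretization turns around $c_k$, except within $N\Delta$ of the endpoints. Whole turns have the same integral as the fluid flow, and an incomplete turn lasts at most $N\Delta$. On any subinterval of that wait, the two integrals therefore differ by at most $3N\Delta$. An interval of length $s$ meets at most $Ns+2$ waits. By (4), the continuations differ by at most $3N\Delta(N+2)\le9N^2\Delta$. ∎

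## D Proof of Lemma 4

We omit the index $i$ from $\pi$, $\mu$, $\mathrm{MP}$ and $\mathrm{Val}$. The hypotheses give $m^2\Delta\le\kappa^2/4$, hence
$$20\kappa+5m^2\Delta\le\theta^2/4.\tag{6}$$

*Selecting one edge per vertex.* Fix a vertex $v$. Let $\rho=e_0e_1\dots$ be the punishing play from $v$, let $u_k$ be the source of $e_k$, and let $b_k=\mathrm{Val}^\delta(\rho_{\ge k},y)\in[0,1]$. We have $b_0\le y(v)$, and for every $i$-deviation $e'$ from $e_k$,
$$b_k\ge\gamma\pi(e_k)+\delta b_{k+1},\qquad b_k\ge\gamma\pi(e')+\delta\,y(\mathrm{tgt}(e')).$$

Let $K=\lceil\theta/\Delta\rceil$, so that $K\Delta\le2\theta$ and $K\gamma\ge\theta/2$. For each $u\in\{u_0,\dots,u_K\}$, define
$$\beta(u)=\min\{b_k+\theta\gamma k\mid k\le K,\ u_k=u\},$$
and let $k(u)$ attain the minimum. Then $\beta(v)\le y(v)$ and $0\le\beta(u)\le1+\theta$.

If $k=k(u)<K$, we *select* at $u$ the edge $e=e_k$. Its target satisfies $b_{k+1}\ge\beta(\mathrm{tgt}(e))-\theta\gamma(k+1)$. For that edge and every $i$-deviation $e'$ from it, we deduce
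$$\begin{aligned}\beta(u)&\ge\gamma(\pi(e)-\theta)+\delta\,\beta(\mathrm{tgt}(e)),\\ \beta(u)&\ge\gamma(\pi(e')-\theta)+\delta\,y(\mathrm{tgt}(e')).\end{aligned}\tag{7}$$
In particular, both $\beta(\mathrm{tgt}(e))$ and $y(\mathrm{tgt}(e'))$ are at most $\beta(u)+2\Delta$.

*The new fluid play.* Follow the selected edges from $v$. After at most $m$ edges, one of two things happens.

- **Case A.** We reach, through a path $h$, a vertex $u$ with $k(u)=K$.
- **Case B.** We reach, through a path $h$, a vertex $u$, and then close a cycle $c$ on $u$.

In both cases, $\beta(u)\le y(v)+2m\Delta$. Let $\xi$ be the fluid $5\kappa$-shadow of $\rho_{\ge k(u)}$ given by Lemma 3. Define $\tilde\rho^v=h\,\xi$ in Case A, and $\tilde\rho^v=h\,(c,\theta)\,\xi$ in Case B. This fluid play has size at most $N$.

*Consistency.* The fluid play $\xi$ is $(\lambda-10\kappa)$-consistent. Each edge of $h$ or $c$ is played in $\rho$ at some date $k\Delta\le2\theta$. At each new position of that edge, the continuation is within $\theta$ of $X^\xi(0)$. That vector is within $5\kappa$ of $X^\rho(k(u)\Delta)$, which is within $2\theta$ of $X^\rho(k\Delta)$. Hence $\tilde\rho^v$ is $(\lambda-4\theta)$-consistent.

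*The new bound.* Perform this construction for every $v$. Call an instantaneous deviation from $\tilde\rho^v$ *early* if it leaves from $h$ or, in Case B, from $c$. An early deviation has at most $m$ edges, so $y$ increases by at most $2m\Delta$ along it.

Let $\tilde y(v)$ be the maximum of $y$ over the vertices reachable from $v$ by zero or more early deviations. Then $\tilde y$ does not increase along early deviations, and $y\le\tilde y\le y+2m^2\Delta$. Define
$$y'=\tilde y+3\theta\le y+4\theta.$$
It suffices to prove (P1) and (P2) for $y'$, because they then also hold for $\min(y',1)$.

By Lemma 3 and (3), we have $\mathrm{Val}(\xi,\tilde y)\le b_{k(u)}+\Delta+20\kappa+2m^2\Delta$. Since $b_{k(u)}=\beta(u)-\theta\gamma k(u)$, inequality (6) gives
$$\mathrm{Val}(\xi,y')\le y'(v)+\theta^2/4-\theta\gamma\,k(u).\tag{8}$$

*Condition (P1) in Case A.* Here $\theta\gamma k(u)\ge\theta^2/2$, so $\mathrm{Val}(\xi,y')<y'(v)$. A deviation from $h$ to a vertex $w$ is early, and yields $y'(w)\le y'(v)$. This proves (P1). It also shows that $y'$ strictly decreases along the instantaneous deviations that are not early, since they leave from positions of $\xi$ of date $0$.

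*Condition (P1) in Case B.* Composing (7) around $c$ gives $\mu(c^\omega)\le\beta(u)+\theta$. By (1),
$$\mathrm{MP}(c)\le y(v)+\theta+3m\Delta\le y'(v)-\theta.$$
A deviation from $h$ or $c$, at any date, leads to the target $w$ of an early deviation. It yields a convex combination of $\mathrm{MP}(c)$ and $y'(w)$, both at most $y'(v)$. Every other option, including not deviating, yields at most
$$(1-\mathrm e^{-\theta})\,\mathrm{MP}(c)+\mathrm e^{-\theta}\,\mathrm{Val}(\xi,y')\le y'(v)-\theta^2/2+\theta^2/4,$$
by (8) and because $1-\mathrm e^{-\theta}\ge\theta/2$. This proves (P1). In this case, all instantaneous deviations are early.

*Condition (P2).* Since $y'$ is constant on a closed chain, such a chain contains only early deviations. Consider one, $g$, from a vertex $v$. We may assume that its vertices $v_j$ are distinct, so that $|g|\le m^2$. Compose (7) along $g$, using $y(v_j)\ge\beta(v_j)$ at the beginning of each deviation. We obtain $\mu(g^\omega)\le y(v)+\theta$. By (1),
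$$\mathrm{MP}(g)\le y(v)+\theta+m^2\Delta\le y'(v).\qquad∎$$

## E Proof of Lemma 5

Let $i$ be the punished player, let $\hat\rho^v$ be the discretization of $\rho^v$, and let $\zeta=37N^2\Delta$. By Lemma 3, (3) and (P1),
$$\mathrm{Val}_i^\delta(\hat\rho^v,y)\le y(v)+\zeta.\tag{9}$$
Let $\hat y:V\to[0,1]$ be the fixed point of the contraction $z\mapsto(\mathrm{Val}_i^\delta(\hat\rho^v,z))_v$. It is a bound for the plays $\hat\rho^v$. We must prove that $r=\hat y-y$ is at most $1/N$.

The supremum defining $\mathrm{Val}_i^\delta(\hat\rho^v,\hat y)$ is attained, because the values of late deviations tend to $\mu_i(\hat\rho^v)$. Fix an optimal option at each vertex $v$.

- If it is not to deviate, then $r(v)\le\zeta$ by (9).
- Otherwise it defines a *round*: a path from $v$ to some vertex $w$, of some duration $t>0$, whose last edge is a deviation. Then (9) gives $r(v)\le\zeta+\mathrm e^{-t}r(w)$.

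Follow the rounds from $v$. If they stop, then $r(v)\le m\zeta$. Otherwise they enter a loop of at most $m$ rounds at some vertex $v_1$, and $r(v)\le m\zeta+\max(0,r(v_1))$. Let $g$ be the cycle formed by that loop, and let $T=|g|\Delta$. Note that $\hat y(v_1)=\mu_i(g^\omega)$.

*If $T\ge1/(2N)$.* Going around the loop gives $r(v_1)\le m\zeta+\mathrm e^{-T}r(v_1)$. Since $1-\mathrm e^{-T}\ge1/(4N)$, we obtain $r(v_1)\le4Nm\zeta$.

*If $T<1/(2N)$.* By (5), the first wait of each discretization ends after the date $1/N-N\Delta\ge1/(2N)$. Each round of the loop therefore leaves its play during $h_0c_0^{n_0}$. Removing the whole turns around $c_0$ transforms it into an instantaneous deviation. Those deviations form a closed chain, on which $y$ is constant. By (P2), that chain has a mean weight at most $y(v_1)$ for player $i$.

If a turn around $c_0$ was removed from a round, then that round deviates from an edge of $c_0$. The same deviation is available at the date $d_0$, so (P1) gives
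$$(1-\mathrm e^{-d_0})\,\mathrm{MP}_i(c_0)+\mathrm e^{-d_0}y(v_1)\le y(v_1),$$
that is, $\mathrm{MP}_i(c_0)\le y(v_1)$. Putting the turns back, we find $\mathrm{MP}_i(g)\le y(v_1)$. By (1), $r(v_1)\le T<1/(2N)$.

In all cases,
$$r(v)\le\frac1{2N}+5Nm\zeta=\frac1{2N}+185\,mN^3\Delta\le\frac1N.\qquad∎$$

## F Proof of Theorem 1

Let $\theta=\eta/14$, and define $\kappa$ and $N$ as in Lemma 4. Then $N$ is a constant multiple of $m^2/\eta^4$. For a suitable absolute constant $\alpha$, the hypothesis on $\delta$ therefore implies $\Delta\le1/(400mN^4)$.

An *ε-certificate* for a vector $x$ consists of:

- a requirement $\lambda$;
- for each player $i$, a $\lambda$-consistent punishment with bound at most $\lambda_i+\varepsilon$;
- a $\lambda$-consistent fluid play from $v$ with payoff vector $x$.

It contains finitely many fluid plays, so it has some finite size. The following two claims hold for every $\varepsilon\ge0$ and every discount factor satisfying their hypothesis.

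**(i)** *If $\Delta\le1/N$, then each $x\in S^\varepsilon_\delta(v)$ is within $\theta$ of a vector that has an $(\varepsilon+9\theta)$-certificate of size at most $N$.*

Take $y$ from Lemma 2, and let $\lambda=y-\varepsilon-5\theta$. Since $\Delta\le\theta$, Lemma 4 provides $\lambda$-consistent punishments with bounds at most $y_i+4\theta=\lambda_i+\varepsilon+9\theta$. By Lemma 3, the equilibrium play has a $\lambda$-consistent fluid shadow, whose payoff vector is within $5\kappa\le\theta$ of $x$.

**(ii)** *If $x$ has an ε-certificate of size at most $N'$, where $N'\ge1/\theta$, and if $\Delta\le1/(400mN'^4)$, then $x$ is within $\theta$ of a point of $S_\delta^{\varepsilon+2\theta}(v)$.*

Discretize all the fluid plays. By Lemma 3, the resulting plays are $(\lambda-18N'^2\Delta)$-consistent, and their payoff vectors move by at most $9N'^2\Delta$. By Lemma 5, we obtain $\delta$-punishments with bounds $\hat y_i\le\lambda_i+\varepsilon+\theta$. All the plays are thus $(\hat y-\varepsilon-\theta-18N'^2\Delta)$-consistent. Since $19N'^2\Delta\le\theta$, Lemma 2 concludes.

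*First inclusion.* The requirement given by (i) is an $(\varepsilon+\eta)$-fixed point, so it is at least $\lambda^{\varepsilon+\eta}$. The certified vector therefore belongs to $F^{\varepsilon+\eta}(v)$.

*Second inclusion.* Let $x\in F^\varepsilon(v)$. By Lemma 1, it has an $(\varepsilon+\theta)$-certificate, of a size that we do not control. Apply (ii) and then (i), with an auxiliary discount factor close enough to $1$ for both. This gives an $(\varepsilon+12\theta)$-certificate of size at most $N$, for a vector within $2\theta$ of $x$. Now apply (ii) with the given $\delta$ and $N'=N$. We obtain a point of $S_\delta^{\varepsilon+14\theta}(v)$ within $3\theta$ of $x$. ∎

## G Proof of Theorem 2

**1.** For $q\in[0,1]^\Pi$ and $A\subseteq[0,1]^\Pi$, let $D(q,A)$ be the distance from $q$ to $A$, with $D(q,\emptyset)=2$. The function $\varphi_q:\varepsilon\mapsto D(q,F^\varepsilon(v))$ is non-increasing. Outside a countable set of values of $\varepsilon$, the functions $\varphi_q$ with $q$ rational are therefore all continuous.

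Fix such an $\varepsilon>0$, and a small $\eta>0$. For $\delta$ close to $1$, Theorem 1 gives
$$\varphi_q(\varepsilon+\eta)-\eta\le D(q,S^\varepsilon_\delta(v))\le\varphi_q(\varepsilon-\eta)+\eta.$$
Hence $D(q,S^\varepsilon_\delta(v))\to D(q,F^\varepsilon(v))$ for every rational $q$. These functions of $q$ are $1$-Lipschitz, so the convergence is uniform on the cube. This is the required convergence. It covers the empty case, because $D\le1$ for nonempty sets.

**2.** Let $F^*=\bigcap_{\varepsilon>0}\overline{F^\varepsilon(v)}$. By the first inclusion of Theorem 1, (a) implies $x\in F^*$. By the second, $x\in F^*$ implies (b). Clearly (b) implies (a).

It remains to show that $x\in F^*$ is equivalent to (c). Both fail if $\lambda^*$ does not exist. If it exists, then for each $\eta>0$ we have $\lambda^\varepsilon\ge\lambda^*-\eta$ for small $\varepsilon$, so $x\in F^*$ implies (c). Conversely, Lemma 1 gives $\lambda^\varepsilon\le\lambda^{\varepsilon/2}-\varepsilon/2\le\lambda^*-\varepsilon/2$, so (c) implies $x\in F^*$.

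**3.** By Proposition 1 and compactness, $P(v)$ is nonempty. Then $\lambda^*$ exists by the second item. ∎

## H Proof of Lemma 6

Rescale the weights into $[0,1]$. Take a computable sequence of rational numbers $\delta_n\to1$ such that Theorem 1 applies to $\delta_n$ with $\eta=1/n$. Let $B_n$ be the closed box obtained by enlarging $B$ by $2/n$.

If $B$ meets $P(v)$, then it meets the closure of $F^{1/n}(v)$ by App. G, so $B_n$ meets $S^{2/n}_{\delta_n}(v)$ for every $n$. The converse holds by compactness and by the definition of $P(v)$. It thus suffices to semi-decide, for each $n$, that $B_n\cap S^{2/n}_{\delta_n}(v)=\emptyset$.

Say that a strategy profile *fails* if it is not a $(2/n)$-SPE, or if its payoff vector from $v$ is outside $B_n$. A failure is a strict inequality involving discounted sums. It is therefore witnessed by the restriction of the profile to the histories of some bounded length, together with the geometric bound on the tails of those sums. Each length gives finitely many restrictions. By König's lemma, all profiles fail if and only if, for some length, all restrictions witness a failure. This can be searched for. ∎

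## I Proof of Theorem 3

If $C$ is a projection of $P(v)$, then Lemma 6 lets us enumerate the closed rational boxes that miss $C$. Their interiors cover the complement of $C$, so $C$ is effectively closed. Conversely, assume that $C$ is effectively closed.

*A program for $C$.* An *affine program* has finitely many locations, $p\ge d$ real registers, and finitely many transitions. Each transition has a rational affine update, and a guard made of non-strict rational affine inequalities. On the input $x\in\mathbb R^d$, the program starts in a location $q_0$ with the registers $(x,0)$. It *accepts* $x$ if it has an infinite run.

Some affine program accepts exactly $C$. With the guards "$=0$" and "$\ge1$", a fixed number of registers simulate a counter machine [17] that runs forever and enumerates the boxes of the complement of $C$. For each box, the program guesses a side, of equation $ax_j=b$ with $a$ and $b$ integers. It computes $ax_j-b$ in another register by repeated additions. It then checks, with a non-strict sign test, that this side separates $x$ from the open box. The number of registers and the set of guards depend only on $d$.

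Represent a register vector $r$ by any positive multiple of $(1,r)$ in $H=\mathbb R^{1+p}$, whose coordinates are numbered from $0$. Guards become linear inequalities $\ell(z)\ge0$. Updates become linear maps $M$ such that $z_0>0$ implies $(Mz)_0>0$. We multiply each $M$ by a small positive rational number, so that $\|Mz\|_1\le\|z\|_1/2$. We also fix a rational $s>0$ such that $\|s(1,x,0)\|_1\le1/4$ for every $x\in C$.

By duplicating the locations, we give each of them a bit, which is $0$ for $q_0$ and changes at each transition. The space $H^2$ has two *blocks*. We write $[z]_0=(z,0)$ and $[z]_1=(0,z)$, with indices taken modulo $2$.

*The game.* Each edge $e$ carries a vector $\nu(e)\in H^2$, which is $0$ unless specified. Each player is given by a linear form $\ell$ on $H^2$, and has the weights $\ell(\nu(e))$. The players are:

- *Driver*, with the form $0$;
- $d$ *observers*, who never move, with the forms $(z,z')\mapsto z_j/s$ for $1\le j\le d$;
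- one *tester* for each form tested below.

There are two sinks $\bot$ and $\bot'$, whose loops carry $0$ and $[s(1,0,0)]_0$. A *test* of $\ell$ is a vertex where the tester of $\ell$ either passes to the next vertex, or leaves to $\bot$. In an *initial test*, the tester leaves to $\bot'$ instead.

From the initial vertex $v$, there is a sequence of initial tests of $\ell$ and $-\ell$, for each coordinate $\ell$ of $H^2$ other than the coordinates $1,\dots,d$ of block $0$. It leads to $q_0$.

Each location is a vertex of Driver, who either goes to $\bot$ or chooses a transition. For a location with bit $b$, a transition with update $M$ leads successively to:

1. the tests of the forms of its guard, applied to block $b$;
2. a *work vertex*, where Driver may go on, or take a loop carrying $\pm([u]_b-[Mu]_{b+1})$, for $u$ in the standard basis of $H$;
3. the tests of $\ell$ and $-\ell$, for each coordinate $\ell$ of block $b$;
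4. its target location.

This game is turn-based, and its number of players depends only on $d$.

The *remainder* of a play at step $k$ is $Z=\gamma\sum_{l\ge k}\delta^l\nu(e_l)$. It changes only on loops. If the play of an ε-SPE passes a non-initial test of $\ell$ at that step, then $\ell(Z)\ge-\varepsilon$.

*The projection of $P(v)$ on the observers is included in $C$.* Consider the plays from $v$ of $\varepsilon_n$-SPEs, with $\delta_n\to1$ and $\varepsilon_n\to0$, in which the payoffs of the observers tend to $x$. We freely pass to subsequences. If the plays reach $\bot'$, then $x=0\in C$. Otherwise they pass the initial tests, so their initial remainders tend to $[s(1,x,0)]_0$.

Assume inductively that the plays visit a location with bit $b$, with remainders $Z_n\to[z]_b$, where $z_0>0$. We may assume that they make the same choices until the next work vertex or $\bot$. They cannot go to $\bot$ there, since $Z_n$ would be $0$. They thus pass the guard tests of a transition, and in the limit, $z$ satisfies that guard.

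At the work vertex, the $n$-th play collects a discounted total of the form $[a_n]_b-[Ma_n]_{b+1}$. If infinitely many plays stayed there forever, or left to $\bot$ during the following tests, then that total would equal $Z_n$. In the limit we would get $Mz=0$, which contradicts $z_0>0$.

The plays therefore pass those tests, which forces $a_n\to z$. They reach the target location with remainders tending to $[Mz]_{b+1}$. By induction, the program has an infinite run on $x$, so $x\in C$.

*The set $C$ is included in that projection.* Let $x\in C$. Follow an infinite run on $x$, with $z^0=s(1,x,0)$ and $z^{k+1}=M_kz^k$. Then $\|z^k\|_1\le2^{-k-2}$.

Fix $K$. Consider the play that passes all tests, follows the first $K$ transitions of the run, and then goes to $\bot$. At the work vertex number $k$, for each coordinate $j$, it takes the $j$-th loop with the sign of $z^k_j$. It does so for as many steps $l$ as possible, subject to the sum of their coefficients $\gamma\delta^l$ being at most $|z^k_j|$.

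These loops use a total coefficient at most $1/2$, and the number of other steps before $\bot$ does not depend on $\delta$. For $\delta$ close to $1$, the play is therefore well defined, and $\delta^l\ge1/3$ until it reaches $\bot$. Each sum is within $\gamma$ of its target $|z_j^k|$.

As $\delta\to1$, the remainder after $k$ work vertices thus tends to $[z^k]_k-[z^K]_K$. The vector $[z^k]_k$ satisfies all the tests met at that stage, and $[z^0]_0$ agrees with the vector of $\bot'$ on the initially tested forms. Hence a tester gains at most $O(2^{-K})+o(1)$ by leaving, where the constant does not depend on $K$.

Let the players follow this play, and follow an exact SPE, given by Proposition 1, on all other histories. Driver is indifferent, and a deviation of a tester leads to a sink. This profile is therefore an $(O(2^{-K})+o(1))$-SPE. Letting $K\to\infty$, with $\delta$ tending to $1$ fast enough, gives a point of $P(v)$ that projects to $x$. ∎

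## J Proof of Theorem 4

The problem is in co-RE by Lemma 6. For hardness, consider a Turing machine. Let $C=\{0\}$ if it halts on the empty input, and $C=\{0,1\}$ otherwise. To enumerate the complement of $C$, enumerate the complement of $\{0,1\}$, and add the interval $(\frac12,\frac32)$ if the machine halts.

Theorem 3, with $d=1$, computes from the machine a turn-based game with a fixed number of players. The best patient payoff of its observer is $1$ if the machine never halts, and $0$ otherwise. ∎
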